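\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cO}{\mathcal{O}}
\DeclareMathOperator{\ML}{MLdeg}
\DeclareMathOperator{\Sym}{Sym}
\DeclareMathOperator{\LG}{LG}
\DeclareMathOperator{\Gr}{Gr}
\DeclareMathOperator{\CC}{CC}
\DeclareMathOperator{\cl}{cl}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator*{\Res}{Res}

\title{The degree of the central curve in semidefinite programming with arbitrary constraint matrices}
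\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
Ho\c{s}ten, Shankar, and Torres identified the degree of the central curve of a semidefinite program with a maximum likelihood degree, and so determined it for generic constraint matrices. We treat arbitrary constraint matrices, keeping the cost and the right-hand side generic. The degree is the algebraic degree of the program, summed over all ranks, minus the maximum likelihood degree of the span of the constraints. We compute the first term by Schubert calculus on the Lagrangian Grassmannian. For diagonal constraints this gives a matroid formula, and for the max-cut relaxation a sum over shifted tableaux. We also give an explicit formula for the sum of squares programs of binary forms of every degree, where previously sextics and octics had been computed.
\end{abstract}

\section{Introduction}

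Write $\cS^m$ for the space of complex symmetric $m\times m$ matrices, $N=\binom{m+1}{2}$ for its dimension, and $\langle X,S\rangle=\mathrm{Tr}(XS)$. We study the semidefinite program (SDP)
\begin{equation}\label{eq:SDP}
\text{minimize } \langle C,X\rangle \quad\text{subject to}\quad \langle A_i,X\rangle=b_i \ \ (i=1,\dots,d),\qquad X\succeq 0 .
\end{equation}
Here $1\le d<N$, and $A_1,\dots,A_d$ are any linearly independent real symmetric matrices. Throughout, $C$ and $b$ are generic. Let $\cL\subset\cS^m$ be the span of the $A_i$, and put $A(y)=\sum y_iA_i$ and $\pi(X)=(\langle A_i,X\rangle)_{i=1}^d$. The Karush--Kuhn--Tucker (KKT) equations of the logarithmic barrier problem are
\begin{equation}\label{eq:KKT}
S=C-A(y),\qquad XS=\lambda I,\qquad \pi(X)=b .
\end{equation}
Their solutions with $\lambda>0$ and $X\succ0$ form the central path.

\begin{definition}\label{def:curve}
The \emph{central curve} $\cC(\cL)$ is the Zariski closure of the set of matrices $X$ that occur in complex solutions of \eqref{eq:KKT} with $\lambda\neq0$.
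\end{definition}

In \cite{HST} the central curve is introduced as the closure of the central path, and its degree is found by counting complex solutions of \eqref{eq:KKT}. Lemma~\ref{lem:curve} shows that the two curves agree whenever $\cL$ has nonzero maximum likelihood degree (ML degree). This holds, for instance, when $\cL$ contains a positive definite matrix. In the remaining cases our statements refer to Definition~\ref{def:curve}.

The algebraic study of central curves goes back to Bayer and Lagarias \cite{BL}. Their degrees enter bounds for the total curvature of the central path \cite{DMS,DSV}. For linear programs with an arbitrary constraint matrix, De Loera, Sturmfels, and Vinzant \cite{DSV} expressed the degree as a matroid invariant. For semidefinite programs, Ho\c{s}ten, Shankar, and Torres proved the following. Let $\phi(m,d)$ be the degree of the variety of inverses of a generic $d$-dimensional subspace of $\cS^m$, with $\phi(m,d)=0$ for $d>N$.

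\begin{theorem}[{\cite[Section 2]{HST}}]\label{thm:HST}
The degree of the central curve is the ML degree of $\cL+\C C$. If $\cL$ is generic, it equals $\phi(m,d+1)$.
\end{theorem}

The generic case is now well understood. Manivel, Micha\l{}ek, Monin, Seynnaeve, and Vodi\v{c}ka \cite{MMMSV} gave formulas for $\phi(m,d)$ by relating it to the algebraic degree of generic SDPs \cite{NRS,BR}. Less is known for special constraints. There are general upper bounds \cite{BM}. The ML degree of any linear space can be written through Segre classes of its reciprocal variety \cite{AGKMS}, but here that variety depends on $C$. For sums of squares of binary sextics and octics, the degrees $7$ and $45$ were computed in \cite{HST}, where families of such programs are proposed for further study.

Our main result is Theorem~\ref{thm:main}. For every $\cL$ it gives
\[
\deg\cC(\cL)\;=\;\sum_\nu a_\nu\int_Y\frac{\sigma_\nu\cdot c(\Omega^1_Y(\log B))}{1-H}\;-\;\ML(\cL).
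\]
Here $Y$ is a compactification of $\cL$ with boundary $B$ and hyperplane class $H$, the $\sigma_\nu$ are Schubert classes of the Lagrangian Grassmannian, and the $a_\nu$ are explicit integers. The right-hand side involves $\cL$ alone. The sum is the algebraic degree of \eqref{eq:SDP}, so the theorem also computes the invariant of \cite{NRS} for arbitrary constraints.

The other two sections evaluate the degree for standard families. In Section~\ref{sec:diag} the $A_i$ are diagonal with matroid $M$, while $C$ is a full matrix. Theorem~\ref{thm:diag} states that
\[
\deg\cC(\cL)=\kappa_d\cdot\#\{\text{bases of }M\}-|\chi_M(0)|,
\]
where $\kappa_d=1,2,5,14,43,144,522,\dots$ is a weighted count of shifted tableaux. In particular, the max-cut relaxation on $m$ vertices has a central curve of degree $\kappa_m-1$. In Section~\ref{sec:sos}, Theorem~\ref{thm:sos} gives the degree for sums of squares of binary forms of any degree. The sequence begins $1,7,45,312$. For sums of squares in three or more variables we have only the general formula.

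\section{Semidefinite Programs and the Lagrangian Grassmannian}\label{sec:main}

We first compare the zeros and poles of $\lambda$ on the central curve. We then count the zeros by intersection theory.

\subsection{Algebraic degree and branches of the central curve}

The number $\ML(\cL)$ counts the invertible $A\in\cL$ that solve the likelihood equations $\pi(A^{-1})=b$. By generic smoothness, the map $A\mapsto\pi(A^{-1})$ is \'etale at each solution.

For $0\le s\le m$ let
\[
\Lambda_s^\circ=\{(X,S): XS=0,\ \rank X=s,\ \rank S=m-s\}.
\]
This set is smooth of dimension $N$, and its closure $\Lambda_s$ is the conormal variety of the matrices $S$ of corank $s$. The solutions of $XS=0$ lying in no $\Lambda^\circ_s$ form a set of smaller dimension. The solutions of \eqref{eq:KKT} with $\lambda=0$ are a generic fiber, on $\{XS=0\}$, of the linear map
\[
\rho(X,S)=(\pi(X),\ S\bmod\cL)\in\C^d\times\cS^m/\cL\cong\C^N .
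\]
So they are finite in number, each lies in some $\Lambda_s^\circ$, and $\rho|_{\Lambda_s^\circ}$ is \'etale there. This is generic strict complementarity and nondegeneracy; compare \cite{AHO}. Let $\delta_s(\cL)$ be the number of these solutions with $\rank X=s$, and call $\delta(\cL)=\sum_s\delta_s(\cL)$ the \emph{algebraic degree} of \eqref{eq:SDP}. Since $b\ne0$, we have $\delta_0(\cL)=0$.

\begin{lemma}\label{lem:chart}
Near a point of $\Lambda_s^\circ\times\{0\}$, the variety $\{(X,S,\lambda):XS=\lambda I\}$ is smooth of dimension $N+1$, and $\lambda$ is a local coordinate whose zero set is $\Lambda_s^\circ$.
\end{lemma}

\begin{proof}
After a change of basis, the two matrices at the given point are block diagonal, supported on the first $s$ and the last $m-s$ coordinates respectively. A nearby $X$ is uniquely $G\,\mathrm{diag}(X_1,X_2)\,G^t$ with $G=\left(\begin{smallmatrix}I&0\\P&I\end{smallmatrix}\right)$ and $X_1$ invertible of size $s$. The equation $XS=\lambda I$ then says that $G^tSG=\mathrm{diag}(\lambda X_1^{-1},S_2)$ and $X_2=\lambda S_2^{-1}$. Thus $(X_1,P,S_2,\lambda)$ are local coordinates.
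\end{proof}

To count for generic data, we regard the entries of $b$ and $C$ as indeterminates and work over the algebraic closure $\mathbb F$ of $\C(b,C)$. Let $\cK$ be the set of solutions $(X,y,\lambda)$ of \eqref{eq:KKT} over $\mathbb F$ with $\lambda\ne0$. In the coordinates $\varepsilon=1/\lambda$ and $A=-A(y)/\lambda\in\cL$, it is the part $\varepsilon\neq0$ of the solution set of
\begin{equation}\label{eq:infty}
\pi\big((\varepsilon C+A)^{-1}\big)=b .
\end{equation}
The points of \eqref{eq:infty} with $\varepsilon=0$ are the $\ML(\cL)$ solutions of the likelihood equations. At each of them \eqref{eq:infty} defines a smooth curve with local parameter $\varepsilon$, by the Jacobian criterion.

\begin{lemma}\label{lem:curve}
The set $\cK$ is a smooth curve, $\lambda$ is nonconstant on each of its components, and the projection $\cK\to\cC(\cL)$ is injective. If $\ML(\cL)>0$, then $\cK$ is irreducible.
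\end{lemma}

\begin{proof}
The set $\cK$ is the geometric generic fiber of the map
\[
(X,y,\lambda)\longmapsto(b,C)=\big(\pi(X),\ \lambda X^{-1}+A(y)\big),
\]
whose source is open in $\C^{N+d+1}$. The map to $(b,C,\lambda)$ is \'etale at $X=I$, $\lambda=1$, because $\cL$ is real and so $\cL\cap\cL^\perp=0$. This gives the first two claims. The matrices $C,A_1,\dots,A_d$ are independent, so $X^{-1}=(C-A(y))/\lambda$ determines $y$ and $\lambda$.

Let $\mathbb F_0$ be the algebraic closure of $\C(b)$. The condition $\pi(X)=b$ cuts out an irreducible $\mathbb F_0$-variety in the source. Hence $\cK$ is irreducible over $\mathbb F_0(C)$, and the Galois group of $\mathbb F$ over $\mathbb F_0(C)$ permutes its components transitively. A solution of the likelihood equations is defined over $\mathbb F_0$ and lies in the closure of exactly one component. That component is Galois invariant, so it is the only one.
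\end{proof}

A \emph{branch} is a point of the smooth projective model of $\cK$. At a branch, $X$ and $y$ are Laurent series over $\mathbb F$ in a local parameter $\tau$. We choose $\tau$ so that either $\lambda=\lambda_0+\tau^n$ with $\lambda_0\in\mathbb F$, or $\lambda=\tau^{-n}$.

\begin{lemma}\label{lem:growth}
At a branch where $\lambda$ is finite, $X$ and $y$ have no pole. At a branch where $\lambda=\tau^{-n}$, their poles have order at most $n$.
\end{lemma}

\begin{proof}
View $X$ and $y$ as algebraic functions of $(b,C,\lambda)$. Let $\partial$ be the partial derivative with respect to an entry of $b$ or $C$, let a prime denote $\partial/\partial\lambda$, and put $\ell=\log\det X$. Since $\lambda X^{-1}=C-A(y)$ and $\pi(X)=b$,
\begin{equation}\label{eq:dlog}
\lambda\,\partial\ell=\langle C,\partial X\rangle-y\cdot\partial b,\qquad \lambda\,\ell'=\langle C,X'\rangle .
\end{equation}
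Differentiate the first identity in $\lambda$, apply $\partial$ to the second, and subtract. This gives
\[
\langle\partial C,X'\rangle+y'\cdot\partial b=-\frac{\partial\det X}{\det X}.
\]
So each entry of $X'$ and $y'$ is a constant multiple of a logarithmic derivative of $\det X$.

On $\mathbb F((\tau))$ the derivation $\partial$ acts on the coefficients and on $\tau$, subject to $\partial\lambda=0$. Thus $\partial\tau=-\partial\lambda_0/(n\tau^{n-1})$ in the first case and $\partial\tau=0$ in the second. A logarithmic derivative therefore has order at least $-n$ in the first case, and at least $0$ in the second. On the other hand, if a series has a pole of order $p>0$, its derivative in $\lambda$ has order $-p-n$ in the first case and $n-p$ in the second. Both claims follow.
\end{proof}

\begin{proposition}\label{prop:difference}
$\deg\cC(\cL)=\delta(\cL)-\ML(\cL)$.
\end{proposition}

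\begin{proof}
By Lemma~\ref{lem:growth}, every branch with $\lambda=0$ is centered at a solution of \eqref{eq:KKT} with $\lambda=0$. By Lemma~\ref{lem:chart}, the map $(\rho,\lambda)$ is \'etale at each such solution. So exactly one branch is centered there, and $\lambda$ has a simple zero on it. Hence $\lambda$ has $\delta(\cL)$ zeros, and so $\delta(\cL)$ poles, counted with multiplicity.

The degree of $\cC(\cL)$ is the number of poles of a generic linear function of $X$. By Lemma~\ref{lem:growth}, these occur only at branches with $\lambda=\tau^{-n}$. At such a branch let $e$ be the order of $\det X$ in $\tau$. By \eqref{eq:dlog} we have $\langle C,X\rangle'=-e/n+O(\tau)$.

If $e\ne0$, then $\langle C,X\rangle$ has a pole of order $n$. By Lemma~\ref{lem:growth}, the pole of a generic linear function of $X$ also has order exactly $n$.

If $e=0$, then $X^{-1}=(C-A(y))/\lambda$ is regular by Lemma~\ref{lem:growth}, and its determinant is a unit. So $X$ is regular, and the branch is centered at a point of \eqref{eq:infty} with $\varepsilon=0$. Conversely, each of these $\ML(\cL)$ points carries exactly one branch, and it has $n=1$ and $e=0$.

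Thus the polar divisor of a generic linear function of $X$ is that of $\lambda$ with $\ML(\cL)$ simple points removed.
\end{proof}

The proof shows that $\langle C,X\rangle$ has the same polar divisor as a generic linear function. This recovers the first assertion of Theorem~\ref{thm:HST} for $\cC(\cL)$.

\subsection{Schubert classes and degree of the central curve}

Let $V=\C^m$, and let $\LG$ be the variety of Lagrangian subspaces $E$ of $V\oplus V^*$. Sending a symmetric matrix $S$ to its graph $E_S$ embeds $\cS^m$ as an open subset of $\LG$. Translation by $A$ extends to $\LG$ as the symplectic map $(v,w)\mapsto(v,w+Av)$. Projection to $V$ identifies $E_A\cap E_C$ with $\ker(C-A)$.

Fix an isotropic flag $F_1\subset\dots\subset F_m$. For a strict partition $\nu=(\nu_1>\dots>\nu_s>0)$ of length $l(\nu)=s$, let $\sigma_\nu$ be the class of the Schubert variety
\[
\{E:\dim(E\cap F_{m+1-\nu_i})\ge i\text{ for } i=1,\dots,s\}.
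\]
It has codimension $|\nu|=\sum\nu_i$. We put $\sigma_\nu=0$ if $\nu_1>m$. The \emph{Lascoux coefficients} $a_\nu$ are defined by the expansion in Schur polynomials
\begin{equation}\label{eq:lascoux}
\prod_{1\le i\le j\le s}\frac1{1-x_i-x_j}=\sum_{l(\nu)=s}a_\nu\,\mathsf s_{\nu-(s,s-1,\dots,1)}(x_1,\dots,x_s).
\end{equation}
One has $a_{(i)}=2^{i-1}$ and $a_{(i,j)}=\sum_{k=j}^{i-1}\binom{i+j-2}{k}$, and the other $a_\nu$ are Pfaffians in these numbers; see \cite[Lemma 2.7]{MMMSV}, where the indices are shifted by one.

We need two standard facts. The cotangent space of $\LG$ at $E$ is $\Sym^2E$. The locus $\Sigma_t=\{E:\dim(E\cap E_C)=t\}$ is smooth, with conormal space $\Sym^2(E\cap E_C)$. Since $E_C$ is a generic point of the homogeneous space $\LG$, Kleiman's theorem \cite{Kl} makes any given morphism $T\to\LG$ from a smooth variety transversal to every $\Sigma_t$. In other words,
\begin{equation}\label{eq:transversal}
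\Sym^2(E\cap E_C)\longrightarrow \Omega^1_T|_p\quad\text{is injective whenever $p\in T$ maps to $E$.}
\end{equation}

Let $Y$ be a projective variety containing $\cL$ as a dense open subset, such that $\cL\to\LG$ extends to $Y$. We write $\sigma_\nu$ also for its pullback to $Y$. Put
\[
I_s=\{(E,U)\in\LG\times\Gr(s,E_C):U\subset E\},\qquad Z_s=Y\times_{\LG}I_s,
\]
and let $\mathcal U$ be the tautological bundle of $\Gr(s,E_C)$.

\begin{lemma}\label{lem:Z}
\begin{enumerate}
\item[(a)] The scheme $Z_s$ is empty or of pure dimension $d-\binom{s+1}2$, and its part over $Y\setminus\cL$ has smaller dimension. For every vector bundle $\mathcal B$ on $Y$,
\[
\int_{Z_s}\frac{c(\mathcal B)}{c(\Sym^2\mathcal U)}=\sum_{l(\nu)=s}a_\nu\int_Y\sigma_\nu\, c(\mathcal B).
\]
\item[(b)] On the part of $Z_s$ over $\cL$, the map $\pi$ embeds $\Sym^2\mathcal U$ as a subbundle of the trivial bundle $\C^d$. The section $b$ of the quotient has exactly $\delta_s(\cL)$ zeros there, all simple.
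\end{enumerate}
\end{lemma}

\begin{proof}
(a) The variety $I_s$ is a bundle of Lagrangian Grassmannians over $\Gr(s,E_C)$, smooth of dimension $N-\binom{s+1}2$. Kleiman's theorem gives the dimension statements. It also shows that the part of $Z_s$ over $\cL$ is smooth, so $[Z_s]$ is the intersection product of $[Y]$ and $[I_s]$ over $\LG$.

Take $F_m=E_C$. The class $\mathsf s_{\nu-(s,\dots,1)}(\mathcal U^*)$ is represented by the Schubert variety $\{U:\dim(U\cap F_{m+1-\nu_i})\ge i\text{ for all }i\}$. Its preimage in $I_s$ maps birationally onto the Schubert variety of $\nu$ in $\LG$, with inverse $U=E\cap E_C$. So this class pushes forward to $\sigma_\nu$. Now apply \eqref{eq:lascoux} and the projection formula.

(b) A covector $X\in\Sym^2E\cong\Sym^2V$ pulls back to $\sum\langle A_i,X\rangle\,dy_i$ on $\cL$. So the first claim is \eqref{eq:transversal} for $T=\cL$. A zero of $b$ is a pair $(y,U)$ such that $U\subset\ker S$, where $S=C-A(y)$, and $b=\pi(X)$ for a necessarily unique $X\in\Sym^2U$. Then $XS=0$. Strict complementarity gives $s\ge\rank X=\dim\ker S\ge s$, so $U=\ker S$. Near such a point $Z_s$ is the locus where $S$ has corank $s$. The zero scheme is therefore the generic fiber of $\rho|_{\Lambda_s^\circ}$, which consists of $\delta_s(\cL)$ reduced points.
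\end{proof}

It remains to extend the section in (b) to all of $Z_s$ without creating new zeros. For general $\cL$ we use logarithmic forms, as Catanese, Ho\c{s}ten, Khetan, and Sturmfels \cite{CHKS} did for likelihood equations. Call $Y$ a \emph{good compactification} if it is smooth, $B=Y\setminus\cL$ is a simple normal crossing divisor, and the inclusion $\cL=\C^d\subset\PP^d$ also extends to a morphism $Y\to\PP^d$. Such a $Y$ exists by resolution of singularities. Let $H$ be the pullback of the hyperplane class.

\begin{theorem}\label{thm:main}
Let $A_1,\dots,A_d$ be arbitrary, and let $C$ and $b$ be generic. For any good compactification $Y$ of $\cL$,
\begin{equation}\label{eq:main}
\deg\cC(\cL)=\sum_{\nu}a_\nu\int_Y\frac{\sigma_\nu\cdot c(\Omega^1_Y(\log B))}{1-H}\;-\;\ML(\cL),
\end{equation}
where $\nu$ runs over nonempty strict partitions. If the closure $\overline\cL\subset\LG$ has finitely many orbits under translation by $\cL$, then
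\begin{equation}\label{eq:finite}
\deg\cC(\cL)=\sum_{|\nu|=d}a_\nu\int_{\overline\cL}\sigma_\nu\;-\;\ML(\cL).
\end{equation}
In each sum, the terms with $l(\nu)=s$ add up to $\delta_s(\cL)$.
\end{theorem}

\begin{proof}
By Proposition~\ref{prop:difference}, it suffices to prove the last sentence.

Represent $H$ by the pullback of the hyperplane $b\cdot y=b_0$, with $b_0$ generic. By Bertini's theorem $B+H$ has simple normal crossings. None of the zeros in Lemma~\ref{lem:Z}(b) lies over $H$. Let $\mathcal B=\Omega^1_Y(\log(B+H))$. The residue sequence along $H$ gives $c(\mathcal B)=c(\Omega^1_Y(\log B))/(1-H)$.

Let $p$ lie in the stratum $T$ of $B+H$ where exactly the components in a set $J$ meet. Taking residues gives an exact sequence
\[
0\to\Omega^1_T|_p\to\mathcal B|_p\to\C^J\to0,
\]
and the natural map $\Omega^1_Y|_p\to\mathcal B|_p$ is restriction to $T$. By \eqref{eq:transversal}, applied to the finitely many strata, $\Sym^2\mathcal U$ is a subbundle of $\mathcal B$ on $Z_s$, and its elements have no residues.

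The function $b\cdot y-b_0$ vanishes along $H$. It has a pole along every component of $B$, since $B$ is the preimage of the hyperplane at infinity. So the section $\omega=d\log(b\cdot y-b_0)$ of $\mathcal B$ has nonzero residue along every component of $B+H$, and its image in $\mathcal B/\Sym^2\mathcal U$ has no zeros over $B+H$. Elsewhere $\omega$ is a unit multiple of the section $b$. The quotient bundle has rank $d-\binom{s+1}2$. By Lemma~\ref{lem:Z}(b) its top Chern class has degree $\delta_s(\cL)$, and Lemma~\ref{lem:Z}(a) evaluates this degree. This proves \eqref{eq:main}.

For \eqref{eq:finite} take $Y=\overline\cL$ and the trivial bundle $\mathcal B$ with fiber $\cL^*=\C^d$. The dual of the infinitesimal action of $\cL$ is a bundle map $\Omega^1_{\LG}|_Y\to\mathcal B$. At a point $p$ of an orbit $T$, it is restriction to $T$ followed by the injection $\Omega^1_T|_p\to\cL^*$. By \eqref{eq:transversal}, applied to the finitely many orbits, $\Sym^2\mathcal U$ is again a subbundle of $\mathcal B$ on $Z_s$. The quotient is generated by constant sections, and its rank exceeds the dimension of the part of $Z_s$ over $Y\setminus\cL$. So the generic section $b$ has no zeros on that part, and Lemma~\ref{lem:Z} applies as before.
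\end{proof}

For generic $\cL$, formulas for $\delta_s(\cL)$ in terms of Lascoux coefficients were given in \cite{BR} and \cite[Theorem 1.6]{MMMSV}, the latter conjectured in \cite{NRS}. Our use of $\Sym^2\mathcal U$ follows \cite{BR}. Passing to $\LG$ lets the genericity of $C$ alone supply the transversality.

\section{Diagonal Constraints and Max-Cut}\label{sec:diag}

Suppose that the $A_i$ are diagonal, so that $\cL\subset\C^m$. Let $M$ be the matroid whose bases are the $d$-subsets $J$ for which the projection $\cL\to\C^J$ is bijective, and let $\chi_M$ be its characteristic polynomial. It is known that $\ML(\cL)=|\chi_M(0)|$; see \cite[Section 3]{SU} and \cite[Section 3]{AGKMS}. Define
\[
\kappa_d=\sum_{\nu\text{ strict},\ |\nu|=d}a_\nu\,g_\nu,\qquad 
g_\nu=\frac{d!}{\prod_i\nu_i!}\prod_{i<j}\frac{\nu_i-\nu_j}{\nu_i+\nu_j}.
\]
Here $g_\nu$ is the number of standard shifted tableaux of shape $\nu$. For example, the partitions $(5)$, $(4,1)$, $(3,2)$ give $\kappa_5=16\cdot1+7\cdot3+3\cdot2=43$.

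\begin{theorem}\label{thm:diag}
For diagonal constraint matrices and a generic symmetric cost matrix,
\[
\deg\cC(\cL)=\kappa_d\cdot\#\{\text{bases of }M\}-|\chi_M(0)| .
\]
\end{theorem}

\begin{proof}
The space $V\oplus V^*$ is a sum of $m$ symplectic planes. Choosing a line in each gives an embedding $(\PP^1)^m\subset\LG$. Then $\overline\cL$ is the closure of $\cL$ in $(\PP^1)^m$, a variety studied by Ardila and Boocher \cite{AB}. If the finite coordinates of a point of $\overline\cL$ are those in $J$, then they form a vector in the image of $\cL\to\C^J$, because this image is closed. So there is at most one orbit for each $J$, and \eqref{eq:finite} applies.

Let $x_i$ be the point class of the $i$th factor and $u=\sum x_i$. Since $x_i^2=0$, the tautological bundle $E$ satisfies $c_k(E^*)=u^k/k!$ on $(\PP^1)^m$. By \cite[Section 6]{Pr}, the class $\sigma_\nu$ is the Schur $Q$-function $Q_\nu$ evaluated at $q_k=c_k(E^*)$. At $q_k=u^k/k!$, with $|\nu|=d$, this function equals $g_\nu u^d/d!$ by Schur's formula \cite[III.8]{Mac}. Hence $\sigma_\nu=g_\nu\sum_{|J|=d}\prod_{i\in J}x_i$.

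The integral of $\prod_{i\in J}x_i$ over $\overline\cL$ is the degree of the projection to $(\PP^1)^J$. It is $1$ if $J$ is a basis and $0$ otherwise. Substituting in \eqref{eq:finite} gives the formula.
\end{proof}

\begin{corollary}
For $m\ge2$ and generic $C$, the max-cut relaxation, with constraints $X_{11}=\dots=X_{mm}=1$, has algebraic degree $\kappa_m$. Its central curve is irreducible of degree $\kappa_m-1$.
\end{corollary}

\begin{proof}
A diagonal congruence takes a generic $b$ to $(1,\dots,1)$ and keeps $C$ generic. The matroid has one basis, and $\ML(\cL)=1$.
\end{proof}

For $m=3,4,5,6$ these degrees are $4,13,42,143$. Generic programs of the same sizes have degrees $4,21,137,1016$.

\section{Sums of Squares of Binary Forms}\label{sec:sos}

Let $V_m$ be the $m$-dimensional space of binary forms of degree $m-1$. In the sum of squares program for a generic form $b$ of degree $2D$, we have $m=D+1$, the unknown is a Gram matrix $X\in\Sym^2V_m$, and $\pi$ is the multiplication map $\Sym^2V_m\to V_{2m-1}$. Let $K_m$ be its kernel and $n_m=\dim K_m$. The constraint space is the space of Hankel matrices
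\[
\cH_m=K_m^\perp=V_{2m-1}^*\subset\Sym^2V_m^*=\cS^m .
\]
Its ML degree is the Catalan number $\frac1{D+1}\binom{2D}D$ \cite[Section 7]{MSUZ}. By Proposition~\ref{prop:difference} it remains to find $\delta(\cH_m)$. Rather than construct a good compactification, we use the fact that $\cH_m$ looks locally like a smaller Hankel space.

\subsection{Local structure of Hankel matrices}

By a classical theorem of Sylvester (see \cite[Section 1.3]{IK}), a matrix $A\in\cH_m$ of corank $k\ge1$ has kernel $gV_k$ for a form $g$ of degree $r=m-k$. For $X'\in\Sym^2V_k$, write $g^2X'\in\Sym^2V_m$ for its image under multiplication by $g$ in both factors. The next lemma is a version of the classical continued fraction reduction of Hankel matrices; compare \cite{GL}.

\begin{lemma}\label{lem:hankel}
Let $A\in\cH_m$ have kernel $gV_k$, with $k\ge1$. There is a germ of analytic submersion $\Phi:(\cS^m,A)\to(\cS^k,0)$ that preserves corank and restricts to a submersion $\cH_m\to\cH_k$. The transpose of $d\Phi_A$ is $X'\mapsto g^2X'$.
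\end{lemma}

\begin{proof}
We may assume $r\ge1$. Choose an affine coordinate $z$ in which $g$ is monic of degree $r$, and identify $V_j$ with the polynomials of degree less than $j$. Then $V_m=V_r\oplus gV_k$, and $A$ is nondegenerate on $V_r$. For a Laurent series in $z^{-1}$, the subscripts $+$ and $-$ denote its polynomial part and the remainder.

Let $A'\in\cH_m$ be near $A$, viewed as a functional on $V_{2m-1}$. Put $F=\sum_{j=0}^{2m-2}A'(z^j)z^{-j-1}$, so that $A'(p)=[z^{-1}]\,pF$. Since $A'$ is nondegenerate on $V_r$, there are a unique monic $q$ of degree $r$ and a unique $\tilde q\in V_r$ with
\[
T:=(qF)_-=O(z^{-r-1}),\qquad \tilde T:=(\tilde qF)_-=z^{-r}+O(z^{-r-1}).
\]
The series $q\tilde T-\tilde qT$ is a polynomial of the form $1+O(z^{-1})$, so it equals $1$. Let $F_1=T/\tilde T=O(z^{-1})$, and define $\iota:V_k\to V_m$ by $\iota(p)=pq-(pF_1)_+\tilde q$. Then
\[
(\iota(p)F)_-=(pF_1)_-\tilde T=O(z^{-r-1}),\qquad 
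\iota(p)\tilde T=p+(pF_1)_-\tilde q\tilde T=p+O(z^{-2}).
\]
The first identity says that $\iota(V_k)$ is $A'$-orthogonal to $V_r$. Together they give
\[
A'\big(\iota(p)\iota(p')\big)=[z^{-1}]\,(pF_1)_-\tilde T\,\iota(p')=[z^{-1}]\,pp'F_1 .
\]
So the pullback of $A'$ along $\iota$ is a Hankel matrix. The map $\iota$ depends analytically on $A'$. For $A'=A$ we have $q=g$ and $T=O(z^{r-2m})$, so $F_1=O(z^{-2k})$ and $\iota(p)=gp$.

Fix a linear retraction $S\mapsto A'$ of $\cS^m$ onto $\cH_m$. For $S$ near $A$, let $\iota_S$ be $\iota$ followed by the projection along $V_r$ onto the $S$-orthogonal complement of $V_r$. Let $\Phi(S)$ be the pullback of $S$ along $\iota_S$. The sum $V_m=V_r\oplus\iota_S(V_k)$ is $S$-orthogonal and $S$ is nondegenerate on $V_r$, so $\Phi$ preserves corank. It maps $\cH_m$ to $\cH_k$ by the above. Since $\iota_A(V_k)=\ker A$, the differential $d\Phi_A$ is restriction to $gV_k$, which is surjective. On $\cH_m$ it is dual to the injection $V_{2k-1}\to V_{2m-1}$ given by multiplication by $g^2$, so it maps $\cH_m$ onto $\cH_k$.
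\end{proof}

\subsection{Comparison with generic programs}

We use two facts about characteristic cycles on a smooth variety $Y$.

First, there is an isomorphism $\CC$ from constructible functions on $Y$ to conic Lagrangian cycles in $T^*Y$. It sends the local Euler obstruction of a subvariety $W$ to $(-1)^{\dim W}$ times its conormal variety. It is local in the analytic topology and compatible with exterior products \cite{Ke,KS}.

Second, suppose that a torus acts on $Y$, and let a further $\C^*$ scale the cotangent fibers with weight $h$. For an invariant constructible function $\xi$, let $\cl(\xi)$ be the equivariant class of $\CC(\xi)$, pulled back along the zero section. By \cite[Theorem 1.1]{AMSS}, this is the homogenization of Ohmoto's equivariant Chern--Schwartz--MacPherson class \cite{Oh}. In particular, $\cl$ commutes with equivariant proper pushforward, where functions are pushed forward by integrating along fibers with respect to the Euler characteristic.

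Put $v(x)=x/(1-x)$ and
\[
\delta(m,d)=\phi(m,d)+\phi(m,d+1),\qquad G_m(x)=\sum_{d\ge1}\delta(m,d)\,v(2x)^d .
\]

\begin{proposition}\label{prop:recursion}
There are power series $f_1,f_2,\ldots\in\Q[[x]]$ such that for all $m\ge1$,
\begin{align}
\delta(\cH_m)&=\sum_{k=1}^m\binom{2m-2}{m-k}f_k(0),\label{eq:A}\\
G_m(x)&=\sum_{k=1}^m[\zeta^{m-k}]\ (1-\zeta)^{m-k+1}\,v(2x+\zeta)^{m+k-1}f_k(x+\zeta).\label{eq:B}
\end{align}
\end{proposition}

\begin{proof}
\emph{Step 1: a degeneration.} Let $\Lambda=\Lambda_1+\dots+\Lambda_m$, a Lagrangian cycle in $T^*\cS^m$. The conormal bundle of $\cH_m$ is the Lagrangian subspace $\cH_m\times K_m$. Choose dual splittings and write $S=(A,\gamma)\in\cH_m\times K_m^*$ and $X=(X_0,\beta)\in K_m\times\cH_m^*$, so that $\rho=(\beta,\gamma)$. The symplectic form identifies the whole space with $T^*(\cH_m\times K_m)$, with fiber coordinates $(-\beta,\gamma)$. Let $\Lambda^0$ be the limit cycle, as $\varepsilon\to0$, of
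\[
\Lambda^\varepsilon=\{(A,X_0,\beta,\gamma):(A,X_0,\varepsilon\beta,\varepsilon\gamma)\in\Lambda\}.
\]
Intrinsically, $\Lambda^0$ is the cycle of the normal cone of $\Lambda\cap(\cH_m\times K_m)$ in $\Lambda$. This is the cycle version of microlocalization \cite{KS}.

The cycle $\Lambda^0$ is conic of dimension $N$, and it is isotropic. Indeed, on the normalization of the family, $\varepsilon$ is a power of a local coordinate near a general point of each component of the special fiber. The symplectic form vanishes on the nearby level sets of this coordinate, hence on its zero set. So $\Lambda^0=\CC(\mu_m)$ for a constructible function $\mu_m$ on $\cH_m\times K_m$, which is invariant under scaling either factor.

\emph{Step 2: the values of $\mu_m$.} No point of $\Lambda$ has $S$ invertible, so $\mu_m(A,X)=0$ for invertible $A$. If $\ker A=gV_k$, we claim that
\begin{equation}\label{eq:selfsimilar}
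\mu_m(A,X)=\begin{cases}\mu_k(0,X')&\text{if }X=g^2X'\text{ with }X'\in K_k,\\0&\text{otherwise.}\end{cases}
\end{equation}
By Lemma~\ref{lem:hankel} and the implicit function theorem, the pair $(\cS^m,\cH_m)$ is isomorphic near $A$ to a product $(P\times\cS^k,P'\times\cH_k)$. Here $\Phi$ is the second projection, and $P'\subset P$ is a submanifold of dimension $2(m-k)$. As $\Phi$ preserves corank, $\Lambda$ is the product of the zero section of $T^*P$ and the corresponding cycle for $\cS^k$.

Normal cones commute with products. The first factor yields the conormal bundle of $P'$ in $T^*_{P'}P$, which is $\CC(1_{P'})$ because $\dim P'$ is even. So locally $\mu_m=1_{P'}\boxtimes\mu_k$. The covectors at $A$ with zero component along $P$ are the $g^2X'$. This proves \eqref{eq:selfsimilar}.

\emph{Step 3: $\mu_m$ as a pushforward.} Define scaling invariant constructible functions $\xi_k$ on $K_k$ recursively by
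\begin{equation}\label{eq:xi}
\mu_l(0,X)=\sum_{k=1}^l\ \int_{\{[g]\in\PP(V_{l-k+1})\,:\,X=g^2X',\ X'\in K_k\}}\xi_k(X')\,d\chi .
\end{equation}
This is possible because the term $k=l$ is $\xi_l(X)$. For $1\le k\le m$ put $r=m-k$ and
\[
Y_k=\{([g],A,X)\in\PP(V_{r+1})\times\cH_m\times K_m:\ gV_k\subset\ker A,\ X\in g^2K_k\}.
\]
Regard $\xi_k$ as the function $([g],A,g^2X')\mapsto\xi_k(X')$ on $Y_k$. The projection $\mathrm{pr}_k:Y_k\to\cH_m\times K_m$ is proper. An inclusion $gV_k\subset g_0V_l$ holds exactly when $g_0$ divides $g$. So \eqref{eq:selfsimilar} and \eqref{eq:xi} give
\[
\mu_m=\sum_{k=1}^m(\mathrm{pr}_k)_*\,\xi_k .
\]

\emph{Step 4: equivariant classes.} Let $(\C^*)^2$ scale $A$ and $X$ with weights $u$ and $w$. Then $\beta$ and $\gamma$ have weights $h-u$ and $h-w$. Write $p_k(w,h)$ for the polynomial $\cl(\xi_k)$ on $K_k$, and let $\zeta$ be the hyperplane class of $\PP^r=\PP(V_{r+1})$.

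The variety $Y_k$ is the vector bundle $\mathcal E\oplus(K_k\otimes\cO(-2))$ over $\PP^r$, where the fiber of $\mathcal E$ is the annihilator of $gV_{m+k-1}$. Thus $\mathcal E$ has rank $r$, and there is an exact sequence
\begin{equation}\label{eq:E}
0\to\cO(-1)^{m+k-1}\to\cO^{2m-1}\to\mathcal E^*\to0 .
\end{equation}
In a local trivialization, the characteristic cycle of $\xi_k$ on $Y_k$ is the product of its cycle on $K_k$ with the zero section in the $2r$ directions of $\PP^r$ and $\mathcal E$. Its class is therefore
\[
c_r(\Omega^1_{\PP^r}\otimes h)\cdot c_r(\mathcal E^*\otimes(h-u))\cdot p_k(w-2\zeta,h),
\]
where $\otimes$ indicates the weight. The first factor is $(h-\zeta)^{r+1}/h$ by the Euler sequence. The normal bundle of $Y_k$ in $\PP^r\times\cH_m\times K_m$ has Euler class $(u+\zeta)^{m+k-1}w^{n_m}/(w-2\zeta)^{n_k}$. Pushing forward, we get
\begin{equation}\label{eq:master}
\cl(\mu_m)=w^{n_m}\sum_{k=1}^m[\zeta^{r}]\ \frac{(h-\zeta)^{r+1}}h\;c_r(\mathcal E^*\otimes(h-u))\,(u+\zeta)^{m+k-1}\,\frac{p_k(w-2\zeta,h)}{(w-2\zeta)^{n_k}} .
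\end{equation}
Set $f_k(x)=p_k(1-2x,1)/(1-2x)^{n_k}$, which does not depend on $m$.

\emph{Step 5: the specialization $u=w=h$.} This subtorus scales $(A,X_0)$ and fixes $(\beta,\gamma)$. So the class of $\Lambda^0$ can be computed on the fiber over a generic $(\beta,\gamma)$. Over a dense open set of such points, $\Lambda$ is a finite cover of degree $\delta(\cH_m)$. Since $\Lambda$ is a cone, $\Lambda^\varepsilon$ is obtained from it by multiplying $(A,X_0)$ by $\varepsilon$. The fiber of $\Lambda^0$ is thus $\delta(\cH_m)$ times the origin, and $\cl(\mu_m)=\delta(\cH_m)h^N$.

By \eqref{eq:E} we have $c(\mathcal E^*)=(1-\zeta)^{-(m+k-1)}$, so $c_r(\mathcal E^*)=\binom{2m-2}r\zeta^r$. Setting $u=w=h=1$ in \eqref{eq:master} gives \eqref{eq:A}.

\emph{Step 6: the specialization $h=u+w$.} This subtorus scales $S$ and $X$ with weights $u$ and $w$. It preserves every $\Lambda^\varepsilon$, so $\cl(\mu_m)$ becomes the class of $\Lambda$. The closure of $\{(X,S):XS=\lambda I\text{ for some }\lambda\neq0\}$ is the bicone over the graph of matrix inversion. By the definition of $\phi$, its class is $\sum_{d\ge0}\phi(m,d+1)u^dw^{N-1-d}$. On it, the function $\lambda=\langle X,S\rangle/m$ has weight $u+w$, and its divisor is $\Lambda_0+\Lambda$ by Lemma~\ref{lem:chart}. As $\Lambda_0=\{X=0\}$ has class $w^N$, we obtain
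\[
\cl(\mu_m)=\sum_{d\ge1}\delta(m,d)\,u^dw^{N-d}.
\]
By \eqref{eq:E}, $c_r(\mathcal E^*\otimes w)=w^{2m-1}/(w-\zeta)^{m+k-1}$. Now set $h=1$, $u=2x$, $w=1-2x$ in \eqref{eq:master} and divide by $w^N=w^{n_m+2m-1}$. This gives \eqref{eq:B}.
\end{proof}

\subsection{The degree of the central curve}

The system \eqref{eq:B} can be solved for the numbers $f_k(0)$ in closed form. Define
\[
c_{d,j}=\sum_{k=1}^j(-1)^{j-k}\binom jk\big(\phi(k,d)+\phi(k,d+1)\big),\qquad
R(x)=\sum_{1\le j\le d}2^{d-j}c_{d,j}\,\frac{x^{d-1}(x-1)^{j-1}}{(1-2x)^d}.
\]
This one power series serves for all degrees. Its coefficients are finite sums in the numbers $\phi(k,d)$, which are given explicitly by \cite[Corollary 3.6 and Theorem 3.7]{MMMSV}.

\begin{theorem}\label{thm:sos}
Let $D\ge2$. For a generic binary form of degree $2D$ and a generic cost matrix, the central curve of the sum of squares program is irreducible of degree
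\[
(-1)^D\,[x^{2D}]\ \frac{(1-2x^2)^{2D}}{(1-x^2)^{D+1}}\,R(x)\;-\;\frac1{D+1}\binom{2D}{D}.
\]
The first term is the algebraic degree of the program.
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:curve} and Proposition~\ref{prop:difference}, only the last sentence needs proof. In \eqref{eq:B} substitute $\zeta=x(\eta-1)$, and put
\[
v_\pm=v(x(\eta\pm1)),\qquad \Psi(x,\eta)=x\sum_{k\ge1}(v_+v_-)^{k-1}f_k(x\eta)\in\Q[\eta][[x]].
\]
Taking residues coefficientwise in $x$, we get
\[
G_m(x)=\Res_{\eta=1}\ (v_+/v_-)^m\,\Psi\,d\eta ,
\]
because the terms with $k>m$ have no pole. This also holds for $m=0$ if we set $\delta(0,d)=0$. Now let
\[
t=\frac{1-x}{1+x},\qquad\theta=\frac{\eta(1-x\eta)}{1-x^2-x\eta(1-x\eta)},\qquad\text{so that}\qquad t\,\frac{v_+}{v_-}=\frac{\theta+1}{\theta-1}.
\]
Since $\theta\equiv\eta$ modulo $x$, we have $\Q[\theta][[x]]=\Q[\eta][[x]]$. The points $\eta=1$ and $\eta=0$ correspond to $\theta=1$ and $\theta=0$, and $d\eta/d\theta=1-x^2$ at the latter. Write $\Psi\,d\eta/d\theta=\sum_{i\ge0}\Psi_i(x)(\theta-1)^i$. Changing variables in the residue gives
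\begin{equation}\label{eq:binomial}
t^mG_m(x)=\Res_{\theta=1}\Big(1+\frac2{\theta-1}\Big)^m\Psi\,\frac{d\eta}{d\theta}\,d\theta=\sum_{j\ge1}\binom mj2^j\,\Psi_{j-1}(x).
\end{equation}
Each coefficient of a power of $x$ in \eqref{eq:binomial} is a polynomial in $m\ge0$. The same then holds for $G_m$, and so for each $\delta(m,d)$, as is also known from \cite{MMMSV}. The degree of $\delta(m,d)$ is at most $d$, since $\phi(m,d+1)\le(m-1)^d$ by B\'ezout's theorem. Newton's formula gives $\delta(m,d)=\sum_{j=1}^dc_{d,j}\binom mj$.

Let $\mathcal A:\Q[m]\to\Q$ be the linear map with $\mathcal A\binom mj=(-1/2)^j$, and apply it coefficientwise to \eqref{eq:binomial}. Put $W=v(x)v(-x)=-x^2/(1-x^2)$. The right-hand side becomes
\[
-\sum_{i\ge0}(-1)^i\Psi_i(x)=-(1-x^2)\Psi(x,0)=-x(1-x^2)\sum_{k\ge1}f_k(0)W^{k-1}.
\]
For the left-hand side, the expansion $t^m\binom mj=t^j\sum_{i\ge0}\binom{i+j}j(t-1)^i\binom m{i+j}$ gives
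\[
\mathcal A\left(t^m\binom mj\right)=\frac{2(-t)^j}{(1+t)^{j+1}}=(1+x)\Big(\frac{x-1}2\Big)^j .
\]
So the left-hand side becomes $(1+x)\sum_{d,j}c_{d,j}\,v(2x)^d\big(\frac{x-1}2\big)^j=-x(1-x^2)R(x)$. Hence
\[
R(x)=\sum_{k\ge1}f_k(0)W^{k-1}.
\]
By \eqref{eq:A}, $\delta(\cH_{D+1})$ is the residue at $W=0$ of $\big((1+W)^2/W\big)^DR\;dW/W$. In the variable $z=x^2$ we have
\[
\frac{(1+W)^2}W=-\frac{(1-2z)^2}{z(1-z)},\qquad\frac{dW}W=\frac{dz}{z(1-z)},
\]
and the residue becomes the stated coefficient.
\end{proof}

\begin{example}
The term $k=m$ of \eqref{eq:B} is $v(2x)^{2m-1}f_m(x)$, so the $f_m$ can also be found one at a time. The values of $\phi(m,d)$ for $m\le6$ in \cite{SU} give $f_1(0),\dots,f_6(0)=1,-1,1,1,9,57$. Equivalently,
\[
R(x)=1+x^2+2x^4+2x^6+10x^8-22x^{10}+\cdots .
\]
This yields the following table, whose last row refers to generic constraints of the same size.
\[
\begin{array}{l|cccc}
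2D&4&6&8&10\\\hline
\text{algebraic degree}&3&12&59&354\\
\text{ML degree of }\cH_{D+1}&2&5&14&42\\
\text{degree of the central curve}&1&7&45&312\\
\phi(D+1,2D+2)&1&9&137&2886
\end{array}
\]
The entries $7$ and $45$ agree with the computations reported in \cite{HST}.
\end{example}

\end{document}
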